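# ABSORB YOUR PREDICTION ERRORS: A SHORT PROOF OF ACCELERATION ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NorSODA is a weight-normalized optimizer with an accelerated rate for scale-invariant objectives under Hölder co-coercivity and heavy-tailed noise. Its analysis imports a regret bound proved through Fenchel duality and then balances several error terms. How much of this is needed? We give a direct proof that uses no regret theorem, no conjugate function and no balancing. Measured in the right unit, the error of every step is at most $t+4t^{1+\nu}-bt^p$ for a constant $b>0$. This is bounded in $t$ because $p>1+\nu$, and the remaining terms telescope. The same estimate controls the first step, so no bound on the initial gradient is required.

## 1 INTRODUCTION

The paper *Normalize Your Normalized Layers* (Anonymous, 2026) shows that weight normalization is compatible with acceleration. Its Theorem 5.4 states that NorSODA, run for $n$ steps in a $p$-norm geometry, has expected error

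$$O_{p,\nu}\left(\frac{\tau^{1+\nu}LR^{1+\nu}}{n^{\kappa}}+\frac{\sigma R}{n^{1/p}}\right),\qquad \kappa=\frac{1+(p+1)\nu}{p}.$$

The assumptions on curvature and noise are made only along the normalized iterates.

The existing proof begins with a short online-to-batch conversion, and most of the work comes afterwards. It invokes a regret bound of Pethick (2026), which rests on the duality between uniform convexity and uniform smoothness. It then maximizes over the gradient variation, sums remainders whose exponents have denominator $p-1-\nu$, and solves two balancing equations. A leftover term containing the initial gradient is referred to a separate argument that is not spelled out there. This suggests a question:

*Can the rate be read directly from the minimization that defines each step?*

It can. Each step minimizes a linear model plus a regularizer, with the newest gradient replaced by a prediction. We show that the prediction error is absorbed by two nonnegative terms that are already present, at an additive cost that is the same in every step.

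**Contributions** This paper provides the following:

- A self-contained proof of the theorem for the same method, assumptions, step size and range of $(p,\nu)$, in both $\ell_p$ and Schatten-$p$ geometry. Its only outside ingredients are the inequalities of Hölder, Jensen, Young and Clarkson.
- A single estimate (Lemma 4.3) that handles smoothness, noise and the first step. It also covers the endpoint $p=2$, $\nu=1$ when the constant in the step size is small.

**Limitations** We do not optimize constants. For $n=1$ the co-coercivity assumption, as printed in the source, is empty, and the bound cannot hold without it. We prove that case by extending the source's convention $\bar x^{-1}=x^\star$ to this assumption (Section B.1). For $n\ge2$ nothing is added.

## 2 RELATED WORK

**Optimistic dual averaging** The closest analyses are those of Anonymous (2026) and Pethick (2026). Both build on the SODA framework (Pethick et al., 2026) and on optimistic online learning (Rakhlin & Sridharan, 2013). Li et al. (2026) study a deterministic adaptive method with a squared $p$-norm regularizer, also through a dual potential. Their setting has neither noise nor normalization.

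**Online-to-batch conversion** Lemma 4.2 is the normalized conversion of Anonymous (2026, Lem. 5.3), and the proof we include is a condensed form of theirs. It descends from Cutkosky (2019) and Joulani et al. (2020). Our simplification concerns everything after this step.

**Primal arguments** The devices we combine have precedents. The telescoping is the be-the-leader argument (Kalai & Vempala, 2005), with the stability term retained as in Joulani et al. (2017). Charging a gradient difference jointly to a Bregman divergence of $f$ and to the regularizer is familiar from gradient extrapolation (Lan & Zhou, 2018). Trading a low power of a distance for a higher power plus a constant is the inexact-oracle idea of Devolder et al. (2014) and Nesterov (2015). It is applied to stochastic mirror descent with uniformly convex regularizers by d'Aspremont et al. (2022). What we add is their combination into one estimate for NorSODA, and the use of that estimate for the first step.

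## 3 PRELIMINARIES

Fix $p\ge2$ and $q=p/(p-1)$. The space $\mathcal X$ is finite dimensional and carries an $\ell_p$ or Schatten-$p$ norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Several parameter blocks may be viewed as one block-diagonal matrix. The only special property of the norm that we use is

$$\left\|\tfrac{u+v}{2}\right\|^p+\left\|\tfrac{u-v}{2}\right\|^p\le\tfrac12\|u\|^p+\tfrac12\|v\|^p\qquad(u,v\in\mathcal X).\tag{1}$$

This is due to Clarkson (1936) for $\ell_p$ norms and to McCarthy (1967) for Schatten norms.

**Assumption 3.1** (Scale invariance). *The parameters are divided into groups $x_i$, and $\mathcal I$ indexes the normalized ones. Where these groups are nonzero, $f$ is differentiable and is unchanged when any of them is multiplied by a positive scalar.*

**Normalization** Given norms $\omega_i$ and radii $\rho_i>0$, the map $\mathsf N$ replaces $x_i$ by $\rho_ix_i/\omega_i(x_i)$ for $i\in\mathcal I$ and leaves the other groups alone. Since $f$ is constant on the segment from $\mathsf N(x)$ to $x$, we have the usual radial orthogonality (cf. Roburin et al., 2022):

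$$\langle\nabla f(\mathsf N(x)),\,x-\mathsf N(x)\rangle=0.\tag{2}$$

We write $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. We fix a minimizer $x^\star$ of $f$ and a starting point $z^0$, and put $R=\|x^\star-z^0\|>0$.

## 4 ACCELERATION WITHOUT A REGRET BOUND

### 4.1 METHOD

Let $h(x)=\frac1p\|x-z^0\|^p$. Starting from $m^0=0$ and $\bar x^0=\mathsf N(z^0)$, NorSODA draws a stochastic gradient $g^k$ at $\bar x^k$ and sets

$$\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kg^k,\\
\bar m^{k+1}&=(1-\bar\alpha_k)m^{k+1}+\bar\alpha_kg^k,\\
z^{k+1}&=\arg\min_z\{\gamma_k\langle\bar m^{k+1},z\rangle+h(z)\},\\
\bar x^{k+1}&=\mathsf N\big((1-\lambda_k)\bar x^k+\lambda_kz^{k+1}\big).
\end{aligned}\tag{NorSODA}$$

As in the source, the iterates are taken to be well defined, meaning that $\mathsf N$ never meets a zero group. For a step size $\eta>0$ the parameters are

$$\alpha_k=\tfrac2{k+2},\qquad\bar\alpha_k=\lambda_k=\tfrac2{k+3},\qquad\gamma_k=\eta\tfrac{(k+2)(k+3)}2.$$

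We use the weights $a_k=k+1$ and $A_k=(k+1)(k+2)/2$, so that $A_{-1}=0$ and $A_k=A_{k-1}+a_k$. We also set

$$G_k=\sum_{i=0}^ka_ig^i,\qquad\delta_k=a_k(g^k-g^{k-1}),\qquad\psi=\frac h\eta,\qquad c=\frac{2^{1-p}}{3p}.$$

The vector $\delta_k$ is the error made in $G_k$ when $g^k$ is predicted by $g^{k-1}$.

**Lemma 4.1** (Optimality of a step). *For $k\ge1$ and every $u\in\mathcal X$,*

$$\langle G_k-\delta_k,\,z^k-u\rangle\le\psi(u)-\psi(z^k)-\tfrac c\eta\|z^k-u\|^p.\tag{3}$$

### 4.2 ONLINE-TO-BATCH

Write $\bar g^k=\nabla f(\bar x^k)$ and $\Delta_k=f(\bar x^k)-f(x^\star)\ge0$. The following are Assumptions 5.1 to 5.4 of Anonymous (2026), with subscripts dropped from the constants.

**Assumption 4.1** (Star-convexity). *For $0\le k<n$, $\ \Delta_k\le\langle\bar g^k,\bar x^k-x^\star\rangle$.*

**Assumption 4.2** (Hölder co-coercivity). *There are $\nu\in(0,1]$ and $L>0$ such that, with $r=(1+\nu)/\nu$,*

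$$D_f(\bar x^{k-1},\bar x^k)\ge\frac{\|\bar g^k-\bar g^{k-1}\|_*^r}{rL^{1/\nu}}\qquad(1\le k<n).$$

**Assumption 4.3** (Unbiasedness). *For the natural filtration, $\mathbb E[g^k\mid\mathcal F_{k-1}]=\bar g^k$.*

**Assumption 4.4** (Gradient variation). *There are $\tau\ge1$ and $\sigma\ge0$ such that, with $g^{-1}=0$ and $\bar x^{-1}=x^\star$,*

$$\mathbb E\|g^k-g^{k-1}\|_*^q\le\tau^q\,\mathbb E\|\bar g^k-\bar g^{k-1}\|_*^q+\sigma^q\qquad(0\le k<n).$$

These assumptions and Assumption 3.1 are in force from now on. They imply that all expectations below are finite (Section B.2). Define

$$B_k=A_{k-1}\,\mathbb E D_f(\bar x^{k-1},\bar x^k).$$

**Lemma 4.2** (Normalized conversion). *For $1\le j\le n$,*

$$A_{j-1}\mathbb E\Delta_{j-1}\le\sum_{k=0}^{j-1}a_k\mathbb E\langle g^k,z^k-x^\star\rangle-\sum_{k=1}^{j-1}B_k.\tag{4}$$

### 4.3 ACCELERATION

Let $\kappa=\nu+\frac{1+\nu}p=\frac{1+(p+1)\nu}p$, and denote the target accuracy by

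$$\varepsilon=\max\left\{\frac{\tau^{1+\nu}LR^{1+\nu}}{n^\kappa},\ \frac{\sigma R}{n^{1/p}}\right\}.$$

The step size prescribed in the source is

$$\eta=\theta\min\left\{\frac{R^{p-1-\nu}}{\tau^{1+\nu}Ln^{2-\kappa}},\ \frac{R^{p-1}}{\sigma n^{(2p-1)/p}}\right\}=\frac{\theta R^p}{n^2\varepsilon},\tag{5}$$

where $\theta\asymp_{p,\nu}1$ and the second entry is $+\infty$ if $\sigma=0$. Finally, put

$$C=\sup_{t\ge0}\left\{t+4t^{1+\nu}-\tfrac c\theta t^p\right\}.$$

This number depends only on $p$, $\nu$ and $\theta$. It is nondecreasing in $\theta$ and finite when $p>1+\nu$.

**Lemma 4.3** (Absorbing the prediction error). *Let $\eta$ be given by (5). For $1\le k<n$ and every random vector $v$ with $\mathbb E\|v\|^p<\infty$,*

$$\mathbb E\langle\delta_k,v\rangle\le B_k+\tfrac c\eta\mathbb E\|v\|^p+Cn\varepsilon.\tag{6}$$

The vector $v$ may depend on all of the gradients, including $g^k$.

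> **Insight 4.1.** The first two terms on the right of (6) are exactly those subtracted in (4) and (3). Up to a cost of $Cn\varepsilon$ per step, the method therefore behaves as if it had seen $g^k$ before choosing $z^k$. There are $n$ steps and the total weight is about $n^2/2$, which leaves an error of order $\varepsilon$.

**Theorem 4.4** (Anonymous, 2026, Thm. 5.4). *Let $\nu\in(0,1]$ and $p\ge2$ with $p>1+\nu$, and let $n\ge1$. Run NorSODA with the step size (5) under Assumptions 3.1 and 4.1 to 4.4. If $n=1$, read Assumption 4.2 at $k=0$ with $\bar x^{-1}=x^\star$. Then*

$$\mathbb E[f(\bar x^{n-1})-f(x^\star)]\le2\Big(\frac{3^{p-1}}\theta+C\Big)\varepsilon=O_{p,\nu}\left(\frac{\tau^{1+\nu}LR^{1+\nu}}{n^\kappa}+\frac{\sigma R}{n^{1/p}}\right).$$

*Remark 4.5* (The smooth Euclidean endpoint). The strict inequality $p>1+\nu$ serves only to make $C$ finite. For $p=2$ and $\nu=1$ we have $c=1/12$, so $C$ is still finite if $\theta<1/48$. For any fixed such $\theta$, the same proof gives the rate $O(\tau^2LR^2/n^2+\sigma R/\sqrt n)$.

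## 5 CONCLUSION

After the online-to-batch conversion, the accelerated rate of NorSODA follows from the optimality of each step, one scalar supremum and a telescoping sum. The step size still depends on $L$, $\sigma$, $R$ and the horizon. It would be interesting to know whether an adaptive step size admits an equally direct analysis.

## REFERENCES

Anonymous. Normalize your normalized layers. Submission to ICLR 2027, 2026.

J. A. Clarkson. Uniformly convex spaces. *Transactions of the American Mathematical Society*, 40:396–414, 1936.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

A. d'Aspremont, C. Guzmán, and C. Lezane. Optimal algorithms for stochastic complementary composite minimization. arXiv:2211.01758, 2022.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

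P. Joulani, A. György, and C. Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In *ALT*, 2017.

P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In *ICML*, 2020.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM Journal on Optimization*, 28:2753–2782, 2018.

B. Li, D. Zhou, and C. He. A simple adaptive accelerated optimistic dual averaging method for unconstrained convex optimization in $p$-norm geometry. arXiv:2611.05334, 2026.

C. A. McCarthy. $c_p$. *Israel Journal of Mathematics*, 5:249–271, 1967.

Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152:381–404, 2015.

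T. Pethick. When to use what Schatten-$p$ norm in deep learning? arXiv:2606.15268, 2026.

T. Pethick, W. Xie, R. Machacek, and V. Cevher. Optimistic dual averaging unifies modern optimizers. arXiv:2605.11172, 2026.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

S. Roburin, Y. de Mont-Marin, A. Bursuc, R. Marlet, P. Pérez, and M. Aubry. Spherical perspective on learning with normalization layers. *Neurocomputing*, 487:66–74, 2022.

## A PROOFS FOR SECTION 4

### A.1 METHOD

*Proof of Lemma 4.1.* The parameters satisfy $\alpha_k=a_k/A_k$, $\bar\alpha_{k-1}=a_k/A_k$ and $\gamma_{k-1}=\eta A_k$. Hence $A_km^{k+1}=G_k$ and

$$\gamma_{k-1}\bar m^k=\eta(G_{k-1}+a_kg^{k-1})=\eta(G_k-\delta_k).$$

So $z^k$ minimizes $F=\langle G_k-\delta_k,\cdot\rangle+\psi$. By (1),

$$2F(z^k)\le2F\big(\tfrac{z^k+u}2\big)\le F(z^k)+F(u)-\tfrac{3c}\eta\|z^k-u\|^p,$$

which implies (3). □

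### A.2 ONLINE-TO-BATCH

*Proof of Lemma 4.2.* For every $k\ge0$ we have $\bar x^k=\mathsf N(x^k)$, where $A_kx^k=A_{k-1}\bar x^{k-1}+a_kz^k$. The definition of $D_f$, Assumption 4.1 and (2) give, in this order,

$$\begin{aligned}
A_k\Delta_k-A_{k-1}\Delta_{k-1}+A_{k-1}D_f(\bar x^{k-1},\bar x^k)
&=a_k\Delta_k+A_{k-1}\langle\bar g^k,\bar x^k-\bar x^{k-1}\rangle\\
&\le\langle\bar g^k,A_k\bar x^k-A_{k-1}\bar x^{k-1}-a_kx^\star\rangle\\
&=a_k\langle\bar g^k,z^k-x^\star\rangle.
\end{aligned}\tag{7}$$

Since $z^k$ is $\mathcal F_{k-1}$-measurable, Assumption 4.3 lets us replace $\bar g^k$ by $g^k$ in the expectation of the last line. Sum over $0\le k<j$. □

### A.3 ACCELERATION

*Proof of Lemma 4.3.* Put $s=(\mathbb E\|\bar g^k-\bar g^{k-1}\|_*^q)^{1/q}$ and $d=(\mathbb E\|v\|^p)^{1/p}$. By Hölder's inequality and Assumption 4.4,

$$\mathbb E\langle\delta_k,v\rangle\le a_k\tau sd+n\sigma d.$$

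Since $r\ge2\ge q$, Assumption 4.2 and Jensen's inequality give $B_k\ge A_{k-1}s^r/(rL^{1/\nu})$. Young's inequality with the conjugate exponents $r$ and $1+\nu$ gives

$$sw\le\frac{s^r}{rL^{1/\nu}}+Lw^{1+\nu}\qquad(s,w\ge0).\tag{8}$$

Take $w=a_k\tau d/A_{k-1}=2\tau d/k$ and multiply by $A_{k-1}$, which is at most $k^2$. This yields

$$a_k\tau sd\le B_k+4Ln^{1-\nu}(\tau d)^{1+\nu}.$$

Now write $d=tRn^{-1/p}$. By the definitions of $\varepsilon$, $C$ and $\eta$,

$$\mathbb E\langle\delta_k,v\rangle-B_k\le n\varepsilon\,(t+4t^{1+\nu})\le n\varepsilon\left(\tfrac c\theta t^p+C\right)=\tfrac c\eta d^p+Cn\varepsilon.\qquad\square$$

*Proof of Theorem 4.4 for $n\ge2$.* Let $u^k=z^{k+1}$ for $k<n-1$, and let $u^{n-1}=x^\star$. Since $z^i-x^\star=\sum_{k=i}^{n-1}(z^k-u^k)$, inequality (4) with $j=n$ reads

$$A_{n-1}\mathbb E\Delta_{n-1}\le\mathbb E\langle g^0,z^0-z^1\rangle+\sum_{k=1}^{n-1}\Big(\mathbb E\langle G_k,z^k-u^k\rangle-B_k\Big).\tag{9}$$

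*The sum.* Add (3) with $u=u^k$, in expectation, to (6) with $v=z^k-u^k$. The $k$-th summand in (9) is then at most $\mathbb E[\psi(u^k)-\psi(z^k)]+Cn\varepsilon$. These bounds telescope and $\psi(z^1)\ge0$, so the sum is at most $\psi(x^\star)+(n-1)Cn\varepsilon$.

*The first term.* Inequality (4) with $j=2$, together with $\Delta_1\ge0$, gives

$$0\le\mathbb E\langle g^0,z^0-x^\star\rangle+2\,\mathbb E\langle g^1,z^1-x^\star\rangle-B_1.$$

Add $\mathbb E\langle g^0,z^0-z^1\rangle$ to both sides and substitute $2g^1=2g^0+\delta_1$. With $y=3x^\star-2z^0$, we obtain

$$\begin{aligned}
\mathbb E\langle g^0,z^0-z^1\rangle&\le\mathbb E\langle g^0,z^1-y\rangle+\mathbb E\langle\delta_1,z^1-x^\star\rangle-B_1\\
&\le\tfrac13\mathbb E[\psi(y)-\psi(z^1)]+\tfrac c\eta\mathbb E\|z^1-x^\star\|^p+Cn\varepsilon\\
&\le\tfrac13(3^p+1)\,\psi(x^\star)+Cn\varepsilon.
\end{aligned}$$

The second line uses (3) and (6) at $k=1$, where $G_1-\delta_1=3g^0$. The third uses $\psi(y)=3^p\psi(x^\star)$ and

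$$\tfrac c\eta\|z^1-x^\star\|^p\le\tfrac{2^{p-1}c}{\eta}\big(\|z^1-z^0\|^p+R^p\big)=\tfrac13\big(\psi(z^1)+\psi(x^\star)\big).$$

Insert both bounds in (9). Since $\psi(x^\star)=n^2\varepsilon/(p\theta)$ and $p\ge2$,

$$A_{n-1}\mathbb E\Delta_{n-1}\le\big(3^{p-1}+\tfrac43\big)\psi(x^\star)+Cn^2\varepsilon\le\Big(\frac{3^{p-1}}\theta+C\Big)n^2\varepsilon.$$

Dividing by $A_{n-1}\ge n^2/2$ finishes the proof. □

## B BOUNDARY CASE AND INTEGRABILITY

This section settles two points that the source leaves implicit.

### B.1 THE HORIZON $n=1$

*Proof of Theorem 4.4 for $n=1$.* Let $s=\|\bar g^0\|_*$ and note that $\nabla f(x^\star)=0$. By (2), Assumption 4.2 at $k=0$, and (8),

$$\Delta_0=\langle\bar g^0,z^0-x^\star\rangle-D_f(x^\star,\bar x^0)\le sR-\frac{s^r}{rL^{1/\nu}}\le LR^{1+\nu}\le\varepsilon.$$

The constant in the theorem exceeds $1$, because $t=1$ gives $C\ge5-c/\theta$. □

Some condition linking $L$ to $f$ is necessary here. Take $f(x)=x_2^2/(x_1^2+x_2^2)$ on $\mathbb R^2\setminus\{0\}$, with a single normalized group, $z^0=\bar x^0=(1,1)$, $x^\star=(1,0)$ and exact gradients. Then $\Delta_0=\frac12=\langle\bar g^0,\bar x^0-x^\star\rangle$. For $n=1$, Assumptions 3.1, 4.1, 4.3 and 4.4 therefore hold with $R=\tau=1$ and $\sigma=0$. If Assumption 4.2 were left empty, the theorem would assert $\frac12=O_{p,\nu}(L)$ for every $L>0$.

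### B.2 FINITENESS OF THE EXPECTATIONS

We show by induction on $k<n$ that $\|z^k\|^p$, $\|g^k\|_*^q$, $\|\bar g^k\|_*^q$, $\Delta_k$ and $D_k:=A_{k-1}D_f(\bar x^{k-1},\bar x^k)$ are integrable. From Section A we use only the pathwise inequalities (3) and (7).

For $k=0$ all of these are deterministic except $\|g^0\|_*^q$, which Assumption 4.4 covers.

For $k\ge1$, inequality (3) with $u=z^0$ gives

$$\|z^k-z^0\|^p\le\big(p\eta\,\|G_{k-1}+a_kg^{k-1}\|_*\big)^q.$$

Thus $W=a_k\|z^k-x^\star\|$ has a finite $p$-th moment. Let $S=\|\bar g^k-\bar g^{k-1}\|_*$. Assumption 4.2 and Young's inequality give $SW\le\frac12D_k+KW^{1+\nu}$ for a deterministic constant $K$. Hence (7) implies

$$A_k\Delta_k+\tfrac12D_k\le A_{k-1}\Delta_{k-1}+\|\bar g^{k-1}\|_*W+KW^{1+\nu}.$$

The right side is integrable by Hölder's inequality and $1+\nu\le p$. Both terms on the left are nonnegative, so each is integrable. By Assumption 4.2, $S^r$ is integrable, and hence so are $S^q$ and $\|\bar g^k\|_*^q$. Assumption 4.4 then gives the same for $\|g^k\|_*^q$. □
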